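\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Transformations of MOT via Six Points]{Monotonicity Preserving Transformations of MOT via Six Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huesmann and Stebegg classified the monotonicity preserving transformations of the martingale optimal transport problem (MOT). We give a short proof of their theorem by counting. Two distinct finitely supported competitors differ in at least six points, and if they differ in exactly six, these points form a $2\times3$ grid. Grids must therefore be preserved, and the classification can be read off. We also restore an additive constant which is missing from the original statement, and show that the resulting list is exact.
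\end{abstract}

\maketitle

\section{Introduction}

In the martingale optimal transport problem (MOT) one minimizes $\int c\,dQ$ over the laws $Q$ of one-step real martingales with prescribed marginals. Optimizers are studied through the $c$-monotone sets on which they are concentrated \cite{BeJu16,BeNuTo16}. On such a set, no finitely supported measure can be made cheaper by passing to a \emph{competitor}, a measure with the same marginals and the same conditional barycenters.

Huesmann and Stebegg \cite{HuSt16} asked which changes of variables respect this structure. Let $I,J,I',J'$ be intervals, each with more than one point. A bijection $T:I\times J\to I'\times J'$ and a weight $h:I\times J\to(0,\infty)$ act on measures and on costs by
\[
\tau(\pi):=T_*(h\pi),\qquad c':=(c/h)\circ T^{-1},
\]
so that $\int c'\,d\tau(\pi)=\int c\,d\pi$. The pair $(T,h)$ is called \emph{monotonicity preserving} if $\tau^{-1}$ sends competitors to competitors. In that case $T$ carries $c$-monotone sets to $c'$-monotone sets. The main result of \cite{HuSt16} is the following classification.

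\begin{theorem}\label{thm:main}
If $(T,h)$ is monotonicity preserving, then $T(x,y)=(s(x),t(y))$ and $h(x,y)=h(y)$, and both $h$ and $ht$ are affine. Thus one of the following holds:
\begin{enumerate}
\item $h$ is constant and $t$ is affine;
\item $h(y)=\kappa(y-b)$ and $t(y)=\dfrac{a}{y-b}+d$, where $a,\kappa\neq0$, $b\notin J$ and $d\in\R$.
\end{enumerate}
\end{theorem}

In \cite[Theorem 1.1]{HuSt16} the second case is printed with $d=0$. This can always be arranged by translating $J'$, but without that normalization the printed statement is false, see Example~\ref{ex:d}. No further restriction on $t$ and $h$ is possible, by Proposition~\ref{prop:converse}.

Our proof uses the hypothesis only for competitors with three atoms each, and needs no regularity of $T$ or $h$. The second result of \cite{HuSt16} follows at once, in this form.

\begin{theorem}\label{thm:mart}
Let $(T,h)$ be monotonicity preserving. Then $\tau$ sends martingale measures to martingale measures if and only if $s=t$ on $I\cap J$.
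\end{theorem}

When $I\subseteq J$, the martingale preserving pairs are therefore the affine maps and, up to affine changes of coordinates and a constant factor in $h$, the change of numeraire $T(x,y)=(1/x,1/y)$, $h(y)=y$.

\subsection{Related literature}
The only earlier proof of the classification that we know is in \cite[Section 4.1 and Appendix A]{HuSt16}. It describes the functions whose integrals agree on all pairs of competitors, studies which products and compositions stay in this class, and ends by comparing coefficients in the second and third powers of a fractional linear function. This takes four lemmas and a proposition. We use none of them, and look instead at the support of the transformed measures.

The three-atom competitors below go back to \cite{BeJu16} and are also the test measures of \cite{HuSt16}. That a conditional law cannot be perturbed at just two points without changing its mass or barycenter is noted in \cite[Section 7.2]{CaMa16}, in a study of extremal martingale couplings. Studying the symmetries of a linear space through its vectors of smallest support is a familiar device from coding theory and matroid theory. What we add is the six-point count and its use to separate the variables.

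Change of numeraire was brought into MOT in \cite{CaLaMa17} and extended to weak martingale transport in \cite{BePaRi24}. The computation in Section~\ref{ssec:mart} is the usual one from these papers. Fractional linear maps also arise as the convexity preserving maps \cite{ArFlMi15,Pa12} and as symmetries of the no-arbitrage condition \cite{DeFeGo20}. We do not rely on these results.

\subsection{Outline}
Section~\ref{sec:prel} restates the hypothesis in terms of row and column sums. Theorem~\ref{thm:main} is proved in Section~\ref{ssec:proof}. The rest of Section~\ref{sec:trafo} contains the converse and the proof of Theorem~\ref{thm:mart}.

\section{Preliminaries}\label{sec:prel}

We consider finite measures $\alpha$ on $\R^2$ with $\int|y|\,d\alpha<\infty$. We write $\alpha_0,\alpha_1$ for the marginals and $(\alpha_x)_x$ for a disintegration with respect to $\alpha_0$.

\begin{definition}
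Two such measures $\alpha,\beta$ are \emph{competitors} if $\alpha_0=\beta_0$, $\alpha_1=\beta_1$ and $\int y\,\alpha_x(dy)=\int y\,\beta_x(dy)$ for $\alpha_0$-a.e.\ $x$. We call $\alpha$ a \emph{martingale measure} if $\int y\,\alpha_x(dy)=x$ for $\alpha_0$-a.e.\ $x$.
\end{definition}

A \emph{row} is a horizontal line and a \emph{column} is a vertical line. We identify a finitely supported signed measure $\sigma$ with its mass function, and call it \emph{balanced} if
\begin{align}
\sum_x\sigma(x,y)&=0\quad\text{for every }y,\tag{R}\label{eq:R}\\
\sum_y\sigma(x,y)=\sum_y y\,\sigma(x,y)&=0\quad\text{for every }x.\tag{C}\label{eq:C}
\end{align}
Finitely supported measures $\alpha,\beta$ are competitors exactly when $\alpha-\beta$ is balanced. In particular, the positive and negative parts of a balanced $\sigma$ are competitors. Applying $\tau^{-1}$ to them shows that every monotonicity preserving pair satisfies
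\begin{equation}\label{eq:hyp}
\sigma\text{ balanced on }I'\times J'
\quad\Longrightarrow\quad
\frac{\sigma\circ T}{h}\text{ balanced on }I\times J.
\end{equation}
This is all that the proof of Theorem~\ref{thm:main} uses. In particular, we do not need the additional requirement in \cite[Definition 4.1]{HuSt16} that $\tau$ be a bijection between the sets of all finite measures on the two rectangles.

\section{Monotone Transformations}\label{sec:trafo}

\subsection{Grid-Preserving Transformations}\label{ssec:proof}

A \emph{grid} is a set $A\times B$ with $|A|=2$ and $|B|=3$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $T^{-1}=(u,v)$ and $w:=1/(h\circ T^{-1})$.

\smallskip\noindent
\emph{Step 1: $T^{-1}$ maps grids onto grids.}
Let $G=\{x_1,x_2\}\times\{y_1,y_2,y_3\}$ be a grid in $I'\times J'$, labelled so that $y_2=\lambda y_1+(1-\lambda)y_3$ with $0<\lambda<1$. Define $\sigma$ to be zero off $G$ and
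\[
\sigma(x_i,y_j):=(-1)^i m_j,\qquad (m_1,m_2,m_3):=(\lambda,-1,1-\lambda).
\]
Then $\sigma$ is balanced. By \eqref{eq:hyp} so is $\rho:=(\sigma\circ T)/h$, whose support is the six-point set $T^{-1}(G)$.

By \eqref{eq:R}, a row containing one of these six points contains at least two. By \eqref{eq:C}, a column containing one of them contains at least three: a single nonzero mass does not sum to zero, and two nonzero masses $r,-r$ at heights $y\neq z$ have moment $r(y-z)\neq0$. So the six points lie in at most three rows and at most two columns. Hence they form a grid.

\smallskip\noindent
\emph{Step 2: The variables separate.}
Let $E\subseteq I'\times J'$ be a vertical triple $\{x\}\times\{y_1,y_2,y_3\}$ or a horizontal pair $\{x_1,x_2\}\times\{y\}$. In both cases $E$ is the intersection of two grids in $I'\times J'$. By Step~1, $T^{-1}(E)$ is also an intersection of two grids, so
\[
T^{-1}(E)=A\times B\quad\text{with}\quad |A|\le2,\quad |A|\,|B|=|E|.
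\]
For a vertical triple this forces $|A|=1$. Thus $u=u(x)$. Moreover $u(x_1)\neq u(x_2)$ whenever $x_1\neq x_2$, since $T^{-1}(G)$ in Step~1 has two columns. For a horizontal pair we therefore have $|A|=2$ and $|B|=1$. Thus $v=v(y)$. As $T^{-1}$ is bijective, so are $u:I'\to I$ and $v:J'\to J$, and $T(x,y)=(s(x),t(y))$ with $s=u^{-1}$, $t=v^{-1}$.

\smallskip\noindent
\emph{Step 3: $h$ and $ht$ are affine.}
For an arbitrary grid $G$, the masses of $\rho$ in Step~1 now read
\[
\rho\big(u(x_i),v(y_j)\big)=(-1)^i m_j\,w(x_i,y_j).
\]
Condition \eqref{eq:R} says that $w(x_1,y_j)=w(x_2,y_j)$. So $w=w(y)$, and $h=1/(w\circ t)$ depends on $y$ only. Condition \eqref{eq:C} says that
\[
f(y_2)=\lambda f(y_1)+(1-\lambda)f(y_3)\qquad\text{for }f=w\text{ and }f=wv.
\]
So both functions are affine on $J'$, say $w(z)=p+qz$ and $w(z)v(z)=p'+q'z$. Putting $z=t(y)$ and multiplying by $h(y)$ gives
\[
1=p\,h(y)+q\,h(y)t(y),\qquad y=p'h(y)+q'h(y)t(y).
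\]
The span of the two functions $h$ and $ht$ thus contains the two-dimensional space of affine functions on $J$, and so equals it. Hence $h$ and $ht$ are affine.

If $h$ is constant, we are in case (1). Otherwise we can write $h(y)=\kappa(y-b)$ with $\kappa\ne0$ and $h(y)t(y)=\kappa\big(a+d(y-b)\big)$. This is case (2), where $b\notin J$ because $h>0$, and $a\neq0$ because $t$ is injective.
\end{proof}

\begin{remark}
The proof also applies when $I,J,I',J'$ are convex subsets of $\R^n$ with nonempty interior. In $I'\times J'$ one uses only grids and vertical triples with $y_1,y_2,y_3$ collinear. This is enough, since any two points of $J'$ belong to a collinear triple, and a function which is affine on every segment of $J'$ is affine. In Step~3 the span of $h,ht_1,\dots,ht_n$ then contains the $(n+1)$-dimensional space of affine functions. So again $T(x,y)=(s(x),t(y))$ and $h=h(y)$, with $h$ and $ht$ affine.
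\end{remark}

\subsection{Sharpness of the Classification}

All the pairs $t,h$ listed in Theorem~\ref{thm:main} do occur, and $s$ is free apart from the measurability needed to define $\tau$ on general measures.

\begin{proposition}\label{prop:converse}
Let $s:I\to I'$ be a Borel isomorphism, $t:J\to J'$ a bijection and $h:J\to(0,\infty)$ a function such that $h$ and $ht$ are affine. Put $T(x,y)=(s(x),t(y))$. Then $(T,h)$ is monotonicity preserving.
\end{proposition}

\begin{proof}
As $t$ is not constant, $h$ and $ht$ form a basis of the affine functions. So every affine $\ell$ on $J$ can be written as $h\cdot(\ell'\circ t)$ with $\ell'$ affine. Let $\alpha',\beta'$ be competitors on $I'\times J'$, and put $\alpha=\tau^{-1}(\alpha')$ and $\beta=\tau^{-1}(\beta')$. For Borel $A\subseteq I$ we have
\[
\int_{A\times J}\ell(y)\,d\alpha
=\int_{s(A)\times J'}\ell'(y)\,d\alpha'
=\int_{s(A)\times J'}\ell'(y)\,d\beta'
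=\int_{A\times J}\ell(y)\,d\beta,
\]
and all integrals converge absolutely. The choices $\ell=1$ and $\ell(y)=y$ show that $\alpha$ and $\beta$ have the same first marginal and the same conditional barycenters. Finally $\alpha_1=\frac1h\,(t^{-1})_*\alpha'_1=\frac1h\,(t^{-1})_*\beta'_1=\beta_1$.
\end{proof}

\begin{example}\label{ex:d}
Let $I=J=[1,2]$, $I'=J'=[3/2,2]$ and
\[
T(x,y)=(1+1/x,\,1+1/y),\qquad h(y)=y.
\]
Since $h(y)t(y)=y+1$, the pair is monotonicity preserving. Since $1\le h\le2$, the map $\tau$ is also a bijection between the sets of all finite measures, as required in \cite{HuSt16}. Here $h$ forces $b=0$, and $t$ is not of the form $a/y$. So $d$ cannot be dropped from Theorem~\ref{thm:main}. As $s=t$, the constant is needed in \cite[Theorem 1.2]{HuSt16} as well.

The constant is lost in \cite[Appendix A]{HuSt16}, where the only pole allowed for the function $wv^2$ (in our notation) is at the origin. In this example $w(z)v(z)^2=1/(z-1)$.
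\end{example}

\subsection{Transformations of Martingales}\label{ssec:mart}

\begin{proof}[Proof of Theorem~\ref{thm:mart}]
Let $\pi$ be a martingale measure on $I\times J$. The barycenter of a probability on $J$ lies in $J$, so $\pi_0$ is concentrated on $I\cap J$. By Theorem~\ref{thm:main}, the conditional law of $\tau(\pi)$ over the point $s(x)$ is the normalization of $t_*(h\pi_x)$. Since $h$ and $ht$ are affine, its barycenter is
\[
\frac{\int ht\,d\pi_x}{\int h\,d\pi_x}=\frac{h(x)t(x)}{h(x)}=t(x)
\]
for $\pi_0$-a.e.\ $x$. Hence $\tau(\pi)$ is a martingale measure if and only if $s=t$ holds $\pi_0$-a.e. This proves sufficiency. Taking $\pi=\delta_{(x,x)}$ for $x\in I\cap J$ proves necessity.
\end{proof}

If $\pi$ is a probability and $m=\int y\,d\pi$, then $\tau(\pi)$ has mass $h(m)$. It is therefore a probability exactly when $h\equiv1$ in case (1), and exactly when $m=b+1/\kappa$ in case (2). These are the normalizations in \cite[Theorem 1.2]{HuSt16}.

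\end{document}
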